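# The Price of Few Toll Booths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolls that induce a given flow in a non-atomic routing game can often be concentrated on a few arcs, called booths. We ask how high the tolls must then be, compared with the least total toll $T$ when every arc may be tolled. With $k$ commodities, every feasible set of $b$ booths can be operated with tolls of at most $(ek)^{b/2}\,T$, and of at most $T$ if the players are homogeneous and share an origin. The first bound is tight up to the constant $e$: for fixed $k$ and large $b$, a toll of $(k/14)^{b/2}\,T$ can be necessary. We also determine how much additional booths help. For fixed $k\ge2$, if a network has $m$ arcs and $K$ times the minimum number of booths is allowed, the worst-case ratio is $2^{\Theta(m/K)}$ up to a factor of $m$. In our two-commodity instances, exponential tolls are needed within this budget even to lower the untolled travel time by a small constant fraction.

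## 1 Introduction

Road tolls can make selfish drivers follow an efficient traffic pattern. Usually many toll vectors do so, and the authority can choose among them. It prefers tolls on few roads, because collecting a toll requires equipment. The drivers prefer low tolls.

Harks, Schäfer and Sieg [11] study both kinds of objective. In their single-commodity experiments the two hardly conflict: on each test network, minimizing the number of booths raises the total toll by an average factor below 4. Their integer program for the number of booths needs a bound $M$ on the largest toll of an optimal solution, and they leave the size of $M$ undetermined. Behind this parameter lies a question that does not seem to have been asked. *What is the rate of exchange between the number of booths and the size of the tolls?*

**Network Routing Games.** Let $G=(V,A)$ be a directed network with $m$ arcs, where parallel arcs are allowed. Commodity $i\in[k]$ sends $r_i$ units of flow from $s_i$ to $t_i$. Arc $a$ has a non-negative, non-decreasing latency function $\ell_a$, and a flow $f$ has cost $C(f)=\sum_a f_a\ell_a(f_a)$.

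Under tolls $\tau\in\mathbb R^A_{\ge0}$, commodity $i$ measures arc $a$ by $\ell_a(f_a)+\gamma_i\tau_a$, where $\gamma_i>0$. The players are *homogeneous* if all $\gamma_i$ equal 1. If every commodity uses only shortest paths, then $f$ is a *Nash flow* for $\tau$, and $\tau$ is *$f$-inducing*. Tolls that induce a flow of minimum cost are *opt-inducing*. For homogeneous players and convex differentiable $x\ell_a(x)$, a flow $f$ is optimal iff the *marginal cost tolls* $f_a\ell_a'(f_a)$ induce it.

**Booths and Toll Sizes.** Fix an instance and an inducible flow $f$. A *booth* of $\tau$ is an arc with $\tau_a>0$. We use the following minima over $f$-inducing tolls:

- $\mathrm{OPT}$ is the least number of booths.
- $T$ is the least total toll $\sum_a\tau_a$, which can be computed by linear programming [11].
- $M(B)$ is the least value of $\max_a\tau_a$ subject to having at most $B$ booths.

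For unit arc-weights, $M(\mathrm{OPT})$ is the best choice of the parameter $M$ of [11]. The *price of few booths* $\mu_k(b)$ is the supremum of $M(\mathrm{OPT})/T$ over all instances with at most $k$ commodities and $1\le\mathrm{OPT}\le b$.

**Our Results.** The upper bounds hold for every inducible flow and arbitrary $\gamma_i$. The lower bounds hold for optimal flows, homogeneous players and affine latencies.

1. The price of few booths grows by a factor of $\Theta(\sqrt k)$ per booth. For every $k$ and all $b\ge b_0(k)$,
$$(k/14)^{b/2}\le\mu_k(b)\le(ek)^{b/2}.$$
Moreover, $\mu_1(b)=1$ and $\Omega(\varphi^b/b^2)\le\mu_2(b)\le2^b$, where $\varphi$ is the golden ratio. In the upper bounds, commodities with the same origin and the same $\gamma_i$ count as one.

2. For fixed $k\ge2$ and integers $K\ge1$, the worst case of $M(K\cdot\mathrm{OPT})/T$ lies between $2^{\Omega(m/K)}/m$ and $2^{O(m/K)}$. Thus a factor of $O(m/\log m)$ more booths always makes this ratio polynomial in $m$, and a factor of $\Omega(m/\log m)$ can be necessary.

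3. Settling for a suboptimal flow does not remove the lower bound. Fix $\varepsilon\in(0,1)$ and a degree $d$, and let $m/K$ be large. We give two-commodity instances that attain the worst-case price of anarchy for polynomials of degree $d$ and have marginal cost tolls below 1. Yet tolls with at most $K\cdot\mathrm{OPT}$ booths must be as large as $2^{\Omega(m/K)}$ to save more than an $\varepsilon$-fraction of the untolled cost.

**Related Work.** The min-toll-booth problem is due to Hearn and Ramana [13]. The only estimate of $M$ in [11] is a lower bound of $2^{\Omega(\log^{1-\varepsilon}|V|)}$, inferred from a hardness result. Basu, Lianeas and Nikolova [2] prove hardness for single-commodity optimal flows and solve the series-parallel case. They also observe that minimizing booths can push the equilibrium path cost above the latency of the longest used path. Klimm and Matuschke [16] characterize the arc sets on which tolls and subsidies can induce every flow.

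The size of tolls has been studied for heterogeneous players when all arcs may be tolled. Fleischer, Jain and Mahdian [9] give an exponential bound, and Fleischer [8] gives a linear bound for a single source. For homogeneous players, marginal cost tolls settle that question.

Exponential numbers also occur in related problems. Itai [15] encodes linear programs as two-commodity flows, and our copying and adding gadgets in Section 4 follow this idea. Bernstein, Bodwin and Wein [3] show that preserving all shortest paths can require exponentially spread weights. Their oppositely directed cycles resemble the two opposite paths of Section 3. Debgupta, Skutella and Warode [4] give an exponential upper bound on the lengths that certify infeasibility of a multiflow. None of these results involves a budget of booths.

Our upper bound uses the circuit method for proximity theorems, surveyed in [7]. Section 4 is an analogue, for shortest paths, of the ill-conditioned matrices of Håstad [12] and Alon and Vu [1]. Their matrices are dense, whereas our rows must be simultaneous shortest paths of $k$ commodities, and we use a different construction.

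## 2 Path-Raising with Prescribed Support

We work with the *path-raising problem* of [11]. An instance has arc-costs $c\ge0$ and a set of designated $s_i,t_i$-paths for each commodity $i$. A vector $\alpha\ge0$ is *feasible* if, for every $i$, these paths are shortest with respect to $c+\gamma_i\alpha$. With $c_a=\ell_a(f_a)$ and the flow-carrying paths designated, the feasible vectors are the $f$-inducing tolls. We write $\alpha(S)=\sum_{a\in S}\alpha_a$.

**Theorem 1.** *Suppose that the pairs $(s_i,\gamma_i)$ take at most $k$ distinct values. Let $S$ be a set of $b$ arcs that contains the support of a feasible vector. Then there is a feasible $\alpha$ with support in $S$ and*
$$\max_a\alpha_a\le\kappa\,T,\qquad\text{where }\ \kappa:=\binom{kb}{b}^{1/2}\le(ek)^{b/2}.$$

*Proof.* Group the commodities into $k$ classes according to $(s_i,\gamma_i)$. Let $\gamma_j$ be the parameter of class $j$, and let $\bar A_j$ be the set of arcs on its designated paths. As in [11, Proposition 1], a vector $\alpha\ge0$ is feasible iff each class $j$ has vertex potentials $\delta_j$ for which the slacks
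$$\rho_{j,uv}:=c_{uv}/\gamma_j+\alpha_{uv}+\delta_{j,u}-\delta_{j,v}$$
are non-negative and vanish on $\bar A_j$. (For necessity, take distances from the origin, and a large constant at unreachable vertices.)

Let $L$ be the space of all $(d,\sigma_1,\dots,\sigma_k)\in(\mathbb R^A)^{k+1}$ such that each $\sigma_j-d$ is a vector of potential differences. A non-zero vector of $L$ is *elementary* if its support is minimal.

*Claim.* If $(d,\sigma)$ is elementary and $\eta:=\sum_{a\notin S}|d_a|>0$, then $|d_a|\le\kappa\eta$ for all $a\in S$.

Let $S'=\{a\in S:d_a\ne0\}$ and $A_j=\{a:\sigma_{j,a}=0\}$. Let $B_j$ be a signed fundamental cycle matrix of $(V,A_j)$, with zero columns for the arcs outside $A_j$. This matrix is totally unimodular, and $B_jd=0$. Stack $B_1,\dots,B_k$ to form a matrix $B$.

The columns of $B$ indexed by $S'$ are independent. Otherwise, some $d'\neq0$ supported on $S'$ has $Bd'=0$. On each $A_j$, the vector $d'$ then agrees with a vector of potential differences. Subtracting the latter from $d'$ gives a vector $\sigma_j'$ that vanishes on $A_j$. Now $(d',\sigma')\in L$, and its support is properly contained in that of $(d,\sigma)$ because $\eta>0$. This is a contradiction.

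Choose $b'=|S'|$ rows of $B$ that are independent on $S'$, say $b_j$ of them from $B_j$. Their determinant on $S'$ is a non-zero integer. By Cramer's rule, $|d_a|\le\eta\max_Q|\det Q|$, where $Q$ ranges over the $b'\times b'$ submatrices on these rows. Let $Q_j$ be the part of $Q$ that comes from $B_j$. Fischer's inequality and the Cauchy–Binet formula give
$$(\det Q)^2\le\prod_j\det(Q_jQ_j^{\top})\le\prod_j\binom{b'}{b_j}\le\binom{kb'}{b'}\le\kappa^2 .$$
This proves the claim.

Take a feasible $\alpha^0$ with $\alpha^0(A)=T$ and a feasible $\alpha^1$ supported on $S$, with slacks $\rho^0$ and $\rho^1$. The difference $(\alpha^1,\rho^1)-(\alpha^0,\rho^0)$ lies in $L$. It is therefore a sum of elementary vectors whose non-zero entries agree with it in sign [7, Lemma 2.1]. Add to $(\alpha^0,\rho^0)$ only the summands with $\eta>0$, and call the result $(\alpha,\rho)$.

Every coordinate of $(\alpha,\rho)$ lies between the corresponding coordinates of $(\alpha^0,\rho^0)$ and $(\alpha^1,\rho^1)$, so $\alpha$ is feasible. Outside $S$ we have $\alpha=\alpha^1=0$. The values $\eta$ of the summands add up to $\alpha^0(A\setminus S)$. Hence $\alpha_a\le\alpha^0_a+\kappa\,\alpha^0(A\setminus S)\le\kappa T$ for $a\in S$. □

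Theorem 1 does not enlarge the support. Taking $b=m$ thus gives a valid value of $M$ for the program of [11] with arbitrary non-negative arc-weights. For homogeneous players with a common origin, this value is $M=T$.

**Corollary 1.** *We have $\mu_1(b)=1$, $\mu_2(b)\le2^b$ and $\mu_k(b)\le(ek)^{b/2}$. For every $K\ge1$, every instance with $k$ commodities satisfies $M(K\cdot\mathrm{OPT})\le(ek)^{m/(2K)}\,T$.*

*Proof.* The upper bounds on $\mu_k$ are Theorem 1, and Pigou's two-arc network has $M(\mathrm{OPT})=T$. If $K\cdot\mathrm{OPT}\ge m$, use tolls of total $T$. Otherwise apply Theorem 1 with $b=\mathrm{OPT}<m/K$. □

## 3 Two-Commodity Instances

The last bound of Corollary 1 uses only two solutions, the sparsest and the cheapest. We now show that for fixed $k\ge2$ its exponent is nevertheless of the right order.

Fix an integer $d\ge1$ and put $C_d:=1-d(d+1)^{-(d+1)/d}$. The price of anarchy for polynomial latencies of degree at most $d$ with non-negative coefficients is $1/C_d$ [17]. In particular, $C_1=3/4$.

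**Theorem 2.** *Let $\varepsilon\in(0,1)$, and let $K\ge1$ and $h\ge27/\varepsilon$ be integers. There is an instance with two commodities, homogeneous players and at most $37Kh/\varepsilon$ arcs, in which each latency is a constant or a multiple of $x^d$, with the following properties.*

*(a) The untolled Nash flow has cost 1, the optimal flow has cost $C_d$, and all marginal cost tolls are below 1.*

*(b) There are opt-inducing tolls with $2h+1$ booths.*

*(c) Suppose that $\tau$ has at most $3Kh$ booths and that some Nash flow $g$ for $\tau$ has $C(g)<1-\varepsilon$. Then*
$$\max_a\tau_a\ge\frac{\varphi^{\,h-27/\varepsilon}}{2h+1}\qquad\text{and}\qquad\sum_ag_a\tau_a\ge\varepsilon\,\varphi^{\,h-27/\varepsilon}.$$

The idea is to make each toll dominate the sum of *all* earlier tolls on the other commodity's path. An authority with spare booths can disable some of these constraints, but the remaining ones still compound.

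*Proof.* Put $\beta=\varepsilon/8$, $q=6K$ and $N=\lceil6Kh/\varepsilon\rceil$. Start with two disjoint paths of zero latency,
$$P_1=(u_1,u_1',u_2,u_2',\dots,u_h',u_{h+1}),\qquad P_2=(v_h,v_h',v_{h-1},v_{h-1}',\dots,v_0,v_0').$$
Write $x_j=u_ju_j'$ and $y_j=v_jv_j'$. Add the following arcs:

- an arc $v_0u_1$ of latency 1;
- a *bundle* of $N$ parallel arcs $v_0'u_1$, each of latency $(Nx)^d$;
- for each *level* $j\in[h]$, four *connectors* consisting of $q$ parallel arcs each: $u_1v_j$ with latency 1, and $v_j'u_{j+1}$, $v_j'u_j$ and $u_j'v_0'$ with latency $\beta$.

There are $4h+2+N+4qh\le37Kh/\varepsilon$ arcs. Commodity 1 sends one unit from $v_0$ to $u_{h+1}$. Commodity 2 sends $1/\beta$ units from $v_h$ to $v_0'$.

A path of commodity 1 reaches $u_1$ either by $v_0u_1$, or by $y_0$ and a bundle arc. It cannot visit $v_0'$ later, since all arcs out of $v_0'$ lead to $u_1$. So it continues either along $P_1$ or by a connector of latency 1. Every path of commodity 2 other than $P_2$ has latency at least $\beta$, and none uses the bundle.

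For tolls $\tau$, define $X_j=\sum_{1\le i\le j}\tau_{x_i}$ and $Y_j=\sum_{0\le i\le j}\tau_{y_i}$, with $X_0=Y_{-1}=0$.

(a) The optimal flow uses $P_1$ and $P_2$ and spreads an amount $z$ evenly over the bundle. Its cost $z^{d+1}+1-z$ is minimal at $z=(d+1)^{-1/d}$, where it equals $C_d$. The marginal cost tolls are $d/(d+1)$ on the bundle and 0 elsewhere. Without tolls, $z=1$ gives a Nash flow of cost 1.

(b) Put $\tau_{y_0}=d/(d+1)$, so that both routes to $u_1$ have length 1 under the optimal flow. For $j=1,\dots,h$, put $\tau_{x_j}=Y_{j-1}$ and $\tau_{y_j}=X_j$. All other arcs are untolled. Consider these potentials:

| | $u_j$ | $u_j'$ | $v_j$ | $v_j'$ |
|---|---|---|---|---|
| $\delta_1$ | $X_{j-1}$ | $X_j$ | $0$ | $X_j$ |
| $\delta_2$ | $-Y_{j-1}$ | $0$ | $-Y_j$ | $-Y_{j-1}$ |

Along every arc, $\delta_i$ increases by at most the toll, with equality on $P_i$. So $P_i$ has minimum toll among the paths between its ends. Since its latency is zero, it is a shortest path.

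(c) Since $C(g)<1-\varepsilon$, more than $\varepsilon$ units of commodity $i$ follow $P_i$, for $i=1,2$. Hence $P_1$, $P_2$ and all their subpaths are shortest with respect to latency plus toll.

We first show that $\tau_{y_0}>\varepsilon/2$. Suppose not. Commodity 1 uses $v_0u_1$, since otherwise the bundle alone costs at least 1 by convexity. Every untolled bundle arc therefore has latency at least $1-\varepsilon/2$. The tolled bundle arcs of latency below 1 carry at most $3Kh/N\le\varepsilon/2$ units together. Thus $C(g)\ge(1-\varepsilon/2)^2>1-\varepsilon$, a contradiction.

Call a level *intact* if each of its connectors has an untolled arc. The number $I$ of intact levels is at least $h-3Kh/q=h/2$. At an intact level $j$, compare $P_2$ with the detour $(v_j',u_j,u_j',v_0')$, and $P_1$ with the detour $(u_1,v_j,v_j',u_{j+1})$. This gives
$$\tau_{x_j}\ge Y_{j-1}-2\beta,\qquad\tau_{y_j}\ge X_j-1-\beta .$$
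The sequences $X_j':=X_j-1-\beta$ and $Y_j':=Y_j-2\beta$ are non-decreasing, and $Y_j'>\varepsilon/4$ for $j\ge0$. At an intact level,
$$X_j'\ge X_{j-1}'+Y_{j-1}',\qquad Y_j'\ge Y_{j-1}'+X_j'. \tag{1}$$
After $\lceil12/\varepsilon\rceil\le I$ intact levels we have $X_j\ge3$, and so $X_j'+\varphi Y_j'\ge1$. By (1) and $\varphi^2=\varphi+1$, each further intact level multiplies $X_j'+\varphi Y_j'$ by at least $\varphi^2$. Therefore
$$X_h+Y_h\ge\varphi^{\,2I-27/\varepsilon}\ge\varphi^{\,h-27/\varepsilon}. \tag{2}$$
The left-hand side is the sum of the tolls on $2h+1$ arcs, each of which carries more than $\varepsilon$ units of flow. □

**Corollary 2.** *Consider optimal flows with two commodities, homogeneous players and affine latencies. For integers $K\ge1$ and sufficiently large $m/K$, some instance with at most $m$ arcs has $M(K\cdot\mathrm{OPT})/T\ge2^{\Omega(m/K)}/m$. Instances of this kind also give $\mu_2(b)=\Omega(\varphi^b/b^2)$.*

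*Proof.* Take $d=1$ and $\varepsilon=1/5$, so that $C_d<1-\varepsilon$. By (a) and (b), $T\le N=30Kh$ and $K\cdot\mathrm{OPT}\le3Kh$. The first claim follows from (c) with $h=\lfloor m/(185K)\rfloor$.

For the second, take $K=1$ and $h=\lfloor(b-1)/2\rfloor$, and change $q$ to $2h+2$. Under tolls with $\mathrm{OPT}\le2h+1$ booths, every level is intact. So (2) holds with $I=h$. □

## 4 Multi-Commodity Instances

We now show that the dependence on $k$ in Theorem 1 is also of the right order. Throughout this section $k$ is fixed, and the constants in asymptotic notation may depend on it.

**Theorem 3.** *Fix $k\ge14$. For every sufficiently large $b$ there is an acyclic path-raising instance with $k$ commodities, all $\gamma_i=1$ and arc-costs in $\{0,1\}$ such that $\mathrm{OPT}\le b$, $T\le b+1$ and*
$$M(b)\ge\Big(\frac{k-3}{4e}\Big)^{b/2-o(b)}.$$

The proof has three steps. We find equations along straight lines that have a large determinant. We then turn this determinant into a large value of one variable, using only $o(b)$ further variables. Finally, we realize all equations as ties between shortest paths.

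**Equations along Lines.** Put $p=k-2$ and let $W$ be a large integer. The points of $\Pi=[p]\times[W]\times[W]$ are called *pivots*. A pivot $u$ with first coordinate $j$ defines the line of *type* $j$
$$L(u)=\{u+(l-j)(1,j,j^2):l\in[p]\}.$$
Distinct lines of the same type are disjoint. Let $U$ be the union of all lines. The points of $U\setminus\Pi$ are *free*. Since $U\subseteq[p]\times[1-p^3,W+p^3]^2$, their number $D$ is $O(W)$.

For each pivot we will choose a *row* $R(u)$ with $u\in R(u)\subseteq L(u)$. Consider the following equations in variables $\xi_w$, $w\in U$:
$$\xi(R(u))=0\qquad(u\in\Pi). \tag{3}$$
Let $\Phi(l,y,z)=2y-l^2$. If $L(u)$ has type $j$, then its point with first coordinate $l$ has value $\Phi(u)-(l-j)^2$. So, in the order given by $\Phi$, system (3) is unit triangular on the pivots. It expresses the pivot variables as an integer matrix $F$ times the free variables. Since $\Phi$ takes $O(W)$ values on $U$, the entries of $F$ have absolute value $2^{O(W)}$.

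The next proof uses random signs in the manner of Godsil and Gutman [10].

**Lemma 1.** *The rows can be chosen so that $F$ has a square submatrix $X$ with*
$$|\det X|\ge\Big(\frac{p-1}{4e}\Big)^{pW^2/2}\,2^{-O(W\log W)}.$$

*Proof.* Let $B$ be the $\Pi\times U$ matrix of (3). Unimodular row operations turn it into $(I\mid-F)$. So every maximal minor of $B$ is, up to sign, a minor of $F$.

Form the bipartite graph between $\Pi$ and $U$ that joins $u$ to the points of $L(u)\setminus\{u\}$. Its degrees are $p-1$ on the side of $\Pi$ and at most $p-1$ on the side of $U$. By adding $D$ vertices to the first side, complete it to a $(p-1)$-regular multigraph.

A doubly stochastic matrix of order $n$ has permanent at least $n!/n^n\ge e^{-n}$ [6]. The multigraph therefore has at least $((p-1)/e)^{|U|}$ perfect matchings. A matching of the original graph that covers $\Pi$ extends to at most $(p-1)^D$ of them. There are at most $|U|^D$ possibilities for the set $J\subseteq U$ that it covers. Hence some $J$ is covered by at least
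$$\Lambda:=\big((p-1)/e\big)^{|\Pi|}\,(e|U|)^{-D}$$
such matchings.

Choose independent uniform signs $\eta_{uw}$ and put $B_{uw}=(1+\eta_{uw})/2$ for $w\in L(u)\setminus\{u\}$. The minor of $B$ on the columns $J$ is a multilinear polynomial in these signs. Each of the matchings above contributes its own monomial of top degree, with coefficient $\pm2^{-|\Pi|}$. Distinct monomials are orthonormal, so the expected square of the minor is at least $4^{-|\Pi|}\Lambda$. Since $|\Pi|=pW^2$, some choice of signs gives the stated bound. □

As $p-1>4e$, this bound tends to infinity with $W$. The order $\nu$ of $X$ satisfies $1\le\nu\le D=O(W)$.

**From a Large Determinant to a Large Value.** A large determinant does not by itself force a large solution, because it may share a large factor with the adjacent minors. We remove such factors by a small perturbation. Random perturbations are used for a similar purpose in [5].

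**Lemma 2.** *There are a tridiagonal integer matrix $E$ with entries $O(W^4)$ and an integer vector $g$ with entries $2^{O(W)}$, both in absolute value, with the following property. For $Y=X+E$, the system*
$$(Yx)_1=\dots=(Yx)_{\nu-1}=0,\qquad g^\top x=1 \tag{4}$$
*has a unique solution, and this solution satisfies $(Yx)_\nu\ge|\det X|$.*

*Proof.* Start with $Y=X$. Let $\Delta_i$ be the leading principal minor of $Y$ of order $i$, with $\Delta_0=1$. For $i=1,\dots,\nu$ we arrange that $\Delta_i\ne0$ and $\gcd(\Delta_i,\Delta_{i-1})=1$, without changing the earlier minors.

Each step adds an integer to one entry. Since $\det Y$ is affine in that entry, one of the two signs for this integer never decreases $|\det Y|$. We always use that sign. We also use Iwaniec's theorem [14]: for an absolute constant $c_0$ and every $n\ge2$, any $c_0\log^2n$ consecutive integers include one that is coprime to $n$.

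For $i\ge2$, adding $t$ to entry $(i-1,i)$ and $t'$ to entry $(i,i-1)$ changes $\Delta_i$ into
$$\Delta_i+at+(a'-\Delta_{i-2}\,t)\,t'$$
for some integers $a,a'$. Since $\Delta_{i-2}$ is invertible modulo $\Delta_{i-1}$, we can choose $t$ so that the coefficient of $t'$ is coprime to $\Delta_{i-1}$. We can then choose $t'$ so that the new $\Delta_i$ is coprime to $\Delta_{i-1}$. Finally, for any $i\ge1$, if $\Delta_i=0$ we add $\pm1$ to entry $(i,i)$. This makes $\Delta_i$ non-zero and preserves the gcd.

Each entry is changed at most once. Inductively, all entries remain $2^{O(W)}$ and all minors remain $2^{O(W^2)}$. By Iwaniec's theorem, $|t|,|t'|=O(W^4)$ suffice.

Put $\Delta=|\det Y|\ge|\det X|\ge2$. The entry $(Y^{-1})_{\nu\nu}=\Delta_{\nu-1}/\Delta_\nu$ is in lowest terms, so some integer multiple of it has fractional part $1/\Delta$. Multiply the last row of $Y^{-1}$ by this integer, and let $\theta^\top$ be the vector of fractional parts. Then $g^\top:=\theta^\top Y$ is integral. Its entries are $2^{O(W)}$ because $\theta\in[0,1)^\nu$. Since $\theta_\nu=1/\Delta$, system (4) is equivalent to $Yx=(0,\dots,0,\Delta)^\top$. □

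**A System of Ties.** For $i\in[p]$, define the *height*
$$H_i(l,y,z)=2iy-i^2l-z .$$
A step by $(1,j,j^2)$ changes $H_i$ by $-(i-j)^2$. So $H_i$ is constant on lines of type $i$. Along all other lines, it strictly decreases as the first coordinate increases.

Partition the rows of type $i$ into *groups* according to their cardinality and their height $H_i$. There are $O(W)$ groups in all.

A *triple* is an equation $\xi_w+\xi_{w'}+\xi_{w''}=0$. It may involve new variables and may repeat a variable. One exceptional triple, the *seed*, has right-hand side 1.

**Lemma 3.** *There is a list of $O(W^2/\log W)$ triples, including one seed and a triple $\xi_o+\xi_o+\xi_o=0$, with the following property. Let $\Sigma$ consist of these triples and the equations $\xi(R)=\xi(R')$ for rows $R,R'$ in the same group. Then $\Sigma$ is solvable, and some variable $\xi_*$ occurring in a triple is at least $|\det X|$ in every solution.*

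*Proof.* Since $\xi_o=0$, a constant number of triples defines a new variable as the sum or difference of two old ones. A single triple can set a variable to 0, and the seed can set one to 1.

Compute the sum of one row from each group and set it to 0. This enforces (3). Let $x$ be the vector of free variables that index the columns of $X$, and set the other free variables to 0. These steps take $O(W)$ triples, and the entries of $Xx$ are now available as pivot variables.

Compute $Yx=Xx+Ex$ by repeated doubling, with $O(W\log W)$ triples. Call its last entry $\xi_*$ and set the others to 0.

It remains to compute $g^\top x$ and set it to 1. We use the table method for addition chains [18]. Split the entries of $x$ into $O(W/\log W)$ blocks of size at most $\frac12\log_3W$. Within each block, compute all combinations with coefficients in $\{0,\pm1\}$. This takes $O(W^{3/2})$ triples.

Write $g=\sum_t2^tg^{(t)}$ with $O(W)$ vectors $g^{(t)}\in\{0,\pm1\}^\nu$, and apply Horner's rule. Each of its $O(W)$ rounds needs one doubling, and one addition per block. The total is $O(W^2/\log W)$ triples. Both properties of $\Sigma$ now follow from Lemma 2. □

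**The Network.** The *elements* are the points of $U$ and the *occurrences* of variables in triples, three per triple. Each commodity receives a family of disjoint, ordered rows of elements, partitioned into groups.

- Commodity $i\in[p]$ has the rows and groups of type $i$. Each row is ordered by increasing first coordinate.
- Commodity $p+1$ has one group for each variable that occurs in a triple. Its rows are singletons: the occurrences of the variable and, if the variable belongs to a point of $U$, that point.
- Commodity $p+2$ has a single group. Each triple contributes the row of its three occurrences.

Represent the elements by vertex-disjoint arcs, and give each commodity its own terminals $s_i,t_i$. For each group $\Gamma$ of commodity $i$, add two vertices $\Gamma^-,\Gamma^+$, an *entry arc* $s_i\Gamma^-$ and an *exit arc* $\Gamma^+t_i$.

For each row of $\Gamma$, connect its elements in order to form a route from $\Gamma^-$ to $\Gamma^+$. Each connection is a *link*, consisting of $b+1$ parallel arcs. The designated paths of commodity $i$ are all $s_i,t_i$-paths that follow one of its routes.

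For each triple other than the seed, the arcs of the first link of its route have cost 1. All other arcs have cost 0. Write $c_R\in\{0,1\}$ for the cost of the route of row $R$. The network is acyclic, since links between points increase the first coordinate and links between occurrences form disjoint paths.

*Proof of Theorem 3.* The number of element, entry and exit arcs is at most $pW^2+c_1W^2/\log W$ for some $c_1=c_1(k)$. Let $W$ be the largest integer for which this is at most $b$. Then $pW^2=b-o(b)$.

*A cheap solution.* Let $\alpha^0$ be 1 on the first link of the seed and 0 elsewhere. Then all paths of commodity $p+2$ have length 1, and all paths of the other commodities have length 0. So $\alpha^0$ is feasible and $T\le b+1$.

*A solution with at most $b$ booths.* Take a solution $\xi$ of $\Sigma$. On each element, let $\alpha$ be the value of its variable plus a common constant that makes all these values non-negative. Leave the links untolled. The rows of a group have equal cardinality, so $\alpha(R)+c_R$ has a common value $\sigma_\Gamma\ge0$ on each group $\Gamma$.

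Let $H_\Gamma$ be the height of $\Gamma$, taken to be 0 for the last two commodities. Choose $\omega\ge\max_\Gamma\sigma_\Gamma$ and an integer $H>\max_\Gamma|H_\Gamma|$. Give the entry and exit arcs of $\Gamma$ the non-negative tolls
$$\omega(H+H_\Gamma)\qquad\text{and}\qquad\omega(H-H_\Gamma)-\sigma_\Gamma .$$
Every designated path now has length $2\omega H$. Consider any $s_i,t_i$-path, entering through $\Gamma$ and leaving through $\Gamma'$.

- If $i\le p$, all its elements are points of $U$. If it uses only links of commodity $i$, it is designated, because the rows of type $i$ are disjoint. Otherwise $H_{\Gamma'}\le H_\Gamma-1$, and its entry and exit tolls add up to at least $2\omega H+\omega-\sigma_{\Gamma'}\ge2\omega H$.
- If $i=p+1$, its last element is a row of $\Gamma'$ and has toll $\sigma_{\Gamma'}$. So its length is at least $2\omega H$.
- If $i=p+2$, it is designated, since the only other links that leave an occurrence lead towards $t_{p+1}$.

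Thus $\alpha$ is feasible and $\mathrm{OPT}\le b$.

*Every solution with at most $b$ booths is large.* Let $\alpha$ be feasible with at most $b$ booths. Each link contains an untolled arc, so each row has a designated path that pays nothing on links. Within a group, these paths have equal length and share their entry and exit arcs. Hence $\alpha(R)+c_R$ is constant on each group.

For commodity $p+1$, this says that all elements belonging to a variable $\xi_w$ have the same toll $\alpha_w$. Put $\xi_w=\alpha_w-\alpha_o$. Since the rows of a group have equal cardinality, $\xi(R)+c_R$ is also constant on each group. For commodity $p+2$ this constant is 1, as the triple $(o,o,o)$ shows. So $\xi$ solves $\Sigma$. By Lemmas 3 and 1,
$$\alpha_*\ge\xi_*\ge|\det X|\ge\Big(\frac{k-3}{4e}\Big)^{b/2-o(b)}.\qquad\square$$

**Corollary 3.** *For every $k$ and all $b\ge b_0(k)$, we have $(k/14)^{b/2}\le\mu_k(b)\le(ek)^{b/2}$. The lower bound holds for optimal flows with homogeneous players and affine latencies.*

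*Proof.* The upper bound is Corollary 1. For $k<14$, Pigou's network gives the lower bound. For $k\ge14$ we have $(k-3)/(4e)>k/14$, so it suffices to turn the instance of Theorem 3 into a routing game.

The network is acyclic, so adding potential differences to $c$ makes every $c_a$ at least 3. This does not change the feasible vectors. Let $f$ send one unit along each designated path, and set the demands accordingly. Every element lies in some row, so $f$ uses every arc. Define affine latencies by
$$\ell_a(f_a)=c_a,\qquad f_a\ell_a'(f_a)=(c_a+3\alpha^0_a)/2 .$$
They are non-negative and strictly increasing. The marginal latencies at $f$ are $\frac32(c+\alpha^0)$, and all designated paths are shortest for these lengths. Hence $f$ is optimal, and its inducing tolls are exactly the feasible vectors of Theorem 3. □
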